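# A Short Stability Proof for Average and Averaging Predictor Feedbacks in Linear Switched Systems with Nearby Modes and Long Constant Input Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

Katsanikakis and Bekiaris-Liberis proposed two predictor-based laws for linear switched systems with a known, constant input delay and unknown future switching. They proved uniform exponential stability when the matrices and stabilizing gains of the modes are close to those used by the controller and the dwell time is long enough. We give a short proof of both theorems. By variation of constants, the input reaching the plant equals a delay-free state feedback plus an error proportional to the model mismatch. One weighted energy estimate then absorbs this error. The proof needs no formula for the exact predictor, no inverse backstepping transformation, and no Lyapunov functional. It gives an explicit, delay-dependent bound on the admissible mismatch, under which no dwell time condition is needed. A change of weight also recovers the range of mismatches and dwell times certified by the original proof.

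## 1. Introduction

### 1.1. Motivation for Revisiting Switched Systems with Input Delay

Changes of operating mode and slow actuation occur together in vehicle control, water networks, and power systems; see [1] and its references. Predictor feedback [4], [5] compensates an input delay by acting on the future state. In a switched plant, that state depends on switchings that have not yet occurred, so the controller must predict with an approximate model. The main result of [1] is that stability survives a small modeling error of this kind, provided that the dwell time is long enough. Its proof takes six lemmas and follows the solution through every switching in the prediction horizon. We show that these switchings need not be tracked.

### 1.2. Literature Related to Robustness of Predictor Feedback

The two laws of [1] originate in [2] and [3], which draw on work on stochastic input delays [6]. These two papers treat controllers that use no dwell time information. They allow any positive dwell time, but the admissible mismatch obtained in their arXiv versions tends to zero with it. The proofs in [1]–[3] all rest on an explicit exact predictor and backstepping, as does the later study of state-dependent switching [7].

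Robustness of predictors to uncertain plant matrices has been studied through the reduction method in [8]–[10]. Switched systems with time-varying delays are treated in [11] by Halanay-type and trajectory-based arguments.

The work closest to ours in method is that of Karafyllis and Krstic [12]. They replace backstepping with an exponentially weighted small-gain argument, for a time-invariant plant with a perturbed delay. Exponential weighting of $L^2$ norms is classical [13]. It is also well known that the prediction error caused by a disturbance is an integral of that disturbance over the horizon; see, e.g., [14]. The observation that one quadratic form serves all nearby modes appears in [2].

### 1.3. Contributions to the Stability Analysis

We combine these known ideas into a direct proof of Theorems 1 and 2 of [1]. The key step is to treat the model mismatch, evaluated along the actual solution, as a disturbance acting on the controller's model. The switching signal then enters only through a pointwise bound on this disturbance. Besides variation of constants, the stability argument uses only the Gronwall, Cauchy–Schwarz, and Minkowski inequalities.

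### 1.4. Relation to Paper [1]

The plant, the control laws, the measures of mismatch, and the stability estimate are those of [1]. None of its lemmas is used. As there, the delay is arbitrary and the mismatch must lie below a delay-dependent threshold. Our theorems impose no minimum or maximum dwell time, so they imply those of [1].

Our formula for the threshold differs from the one in [1], and we do not claim that it is always larger. We therefore check separately that the method also covers the parameter range certified there.

### 1.5. Organization of the Paper

Section 2 recalls the plant and the two laws. Section 3 contains the theorems and their complete proofs. Section 4, which those proofs do not use, compares explicit constants. Section 5 concludes.

## 2. Problem Formulation and Control Laws

### 2.1. Switched Linear Systems with Input Delay

The plant is

$$
\dot X(t)=A_{\sigma(t)}X(t)+B_{\sigma(t)}U(t-D),\qquad t\ge 0. \tag{1}
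$$

Here $X(t)\in\mathbb R^n$, $U(t)\in\mathbb R^m$, $D>0$, and $\sigma:[0,\infty)\to\{1,\dots,p\}$. The initial data are $X(0)\in\mathbb R^n$ and $U|_{[-D,0)}\in L^2$. We write $|\cdot|$ for the Euclidean norm and its induced matrix norm.

Let $\tau(t)\in[0,D]$ be a length of time for which the current mode is known to persist. We call $(\sigma,\tau)$ *admissible* if both functions are measurable and $\sigma$ is constant on $[t,t+\tau(t))$ for every $t$.

In [1], the switching times $0=t_0<t_1<\cdots$ satisfy

$$
t_{k+1}-t_k\ge\tau_d>0, \tag{2}
$$

together with an upper bound that we do not need, and

$$
\tau(t)=\min\bigl\{D,\ \max\{0,\ t_k+\tau_d-t\}\bigr\},\qquad t_k\le t<t_{k+1}. \tag{3}
$$

Such pairs are admissible, and so is any measurable $\sigma$ with $\tau\equiv0$. For an admissible pair, the controller can compute at time $t$ the true future state

$$
X(t+\tau(t))=e^{A_{\sigma(t)}\tau(t)}X(t)+\int_{t}^{t+\tau(t)}e^{A_{\sigma(t)}(t+\tau(t)-s)}B_{\sigma(t)}U(s-D)\,ds. \tag{4}
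$$

### 2.2. Feedback via an Average Predictor

Continuing (4) up to time $t+D$ with a constant model $(A,B)$ gives the prediction

$$
\hat P_{A,B}(t)=e^{A(D-\tau(t))}X(t+\tau(t))+\int_{t+\tau(t)-D}^{t}e^{A(t-\theta)}BU(\theta)\,d\theta. \tag{5}
$$

The first law of [1] uses matrices $\bar A,\bar B,\bar K$ chosen by the designer:

$$
U(t)=\bar K\hat P_{\bar A,\bar B}(t),\qquad t\ge0. \tag{6}
$$

### 2.3. Feedback via Averaging of Predictors

The second law uses one gain $K_j$ for each mode:

$$
U(t)=\frac1p\sum_{j=1}^pK_j\hat P_{A_j,B_j}(t),\qquad t\ge0. \tag{7}
$$

Both closed loops are well posed. Solving (1) for $X$ and using $\tau\le D$ turns either law into a linear Volterra equation $U(t)=F(t)+\int_0^tG(t,\theta)U(\theta)\,d\theta$, with $F$ and $G$ measurable and locally bounded. Picard iteration gives a unique locally bounded solution on $[0,\infty)$, and $X$ is then locally absolutely continuous.

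## 3. Stability Analysis

### 3.1. Stability Under (6)

Write $H_i=A_i+B_iK_i$. Whenever $H_i$ is Hurwitz, fix symmetric positive definite matrices $S_i,Q_i$ with

$$
H_i^TS_i+S_iH_i=-Q_i. \tag{8}
$$

In [1], every $H_i$ is assumed Hurwitz. We need this for only one mode, which we label $1$.

**Theorem 1.** *Let $D>0$ and let $H_1$ be Hurwitz. Define*

$$
\epsilon=\max_i\bigl\{|A_i-\bar A|,\ |B_i-\bar B|,\ |K_i-\bar K|\bigr\},\qquad g=\int_0^D|\bar Ke^{\bar Ar}|\,dr, \tag{9}
$$

$$
\alpha=\frac{\lambda_{\min}(Q_1)}{3|S_1|},\qquad c=\frac{1+|K_1|}{\alpha},\qquad \epsilon^\star=\frac1{2c+(1+c|B_1|)(1+g)}. \tag{10}
$$

*Suppose that $\epsilon<\epsilon^\star$, and choose $\xi\in(0,\alpha/2]$ with $\epsilon e^{\xi D}<\epsilon^\star$. Then there is $\rho>0$ such that, for all admissible $(\sigma,\tau)$ and all initial data, the solution of (1), (6) satisfies*

$$
|X(t)|+\sqrt{\int_{t-D}^t|U(\theta)|^2d\theta}\ \le\ \rho\left(|X(0)|+\sqrt{\int_{-D}^0|U(\theta)|^2d\theta}\right)e^{-\xi t},\qquad t\ge0. \tag{11}
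$$

This gives Theorem 1 of [1], with any positive number as its dwell time threshold $\tau_d^\star$.

The mismatch threshold can also be fixed before the other modes and the controller's model are chosen. Replace $g$ in (10) by $g_0=(|K_1|+1)De^{(|A_1|+1)D}$ and call the result $\epsilon_0$. This number is less than $1$ and depends only on $D$ and the data of mode $1$. If $\epsilon<\epsilon_0$, then $g\le g_0$, and hence $\epsilon<\epsilon^\star$.

### 3.2. Stability Under (7)

**Theorem 2.** *Theorem 1 holds for the closed loop (1), (7) when $\epsilon$ and $g$ are replaced throughout by*

$$
\bar\epsilon=\max_{i,j}\bigl\{|A_i-A_j|,\ |B_i-B_j|,\ |K_i-K_j|\bigr\},\qquad \bar g=\frac1p\sum_{j=1}^p\int_0^D|K_je^{A_jr}|\,dr. \tag{12}
$$

This gives Theorem 2 of [1], again with no restriction on the dwell time.

### 3.3. Proof of Theorem 1

Let $u(t)=U(t-D)$ be the input that reaches the plant at time $t$, and put $z=|X|+|u|$. One lemma compares the predictor feedback with a delay-free feedback. The theorem then follows from an energy estimate.

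**Lemma 1.** *(Prediction error.) Along any solution of (1), for every $i$ and every $t\ge D$,*

$$
\bigl|\bar K\hat P_{\bar A,\bar B}(t-D)-K_iX(t)\bigr|\le\epsilon|X(t)|+\epsilon\int_0^D|\bar Ke^{\bar Ar}|\,z(t-r)\,dr. \tag{13}
$$

*Proof.* Write the plant as $\dot X=\bar AX+\bar Bu+d$, where $d=(A_\sigma-\bar A)X+(B_\sigma-\bar B)u$ satisfies $|d|\le\epsilon z$. Let $t'=t-D+\tau(t-D)$, which lies in $[t-D,t]$. Variation of constants and (5) give

$$
X(t)=\underbrace{e^{\bar A(t-t')}X(t')+\int_{t'}^te^{\bar A(t-s)}\bar Bu(s)\,ds}_{=\ \hat P_{\bar A,\bar B}(t-D)}+\int_{t'}^te^{\bar A(t-s)}d(s)\,ds. \tag{14}
$$

Multiply by $\bar K$ and use $|\bar K-K_i|\le\epsilon$. ∎

*Proof of Theorem 1.* Put $w=u-K_1X$, and let $N$ be the quantity in parentheses in (11). For $T\ge0$, set

$$
\|y\|=\left(\int_0^Te^{2\xi t}|y(t)|^2dt\right)^{1/2}.
$$

Below, $C$ denotes constants that do not depend on $T$, $\sigma$, $\tau$, or the initial data.

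*Step 1: bound on the feedback error.* On $[0,D]$, $u$ is the initial input, so the Gronwall and Cauchy–Schwarz inequalities give $|X|\le CN$ there. This interval therefore contributes at most $CN$ to $\|w\|$.

For $t\ge D$, law (6) shows that $|w(t)|$ is the left side of (13) with $i=1$. Moreover, $\int_D^Te^{2\xi t}z(t-r)^2dt\le e^{2\xi D}\|z\|^2$ for $0\le r\le D\le T$. Minkowski's integral inequality thus gives

$$
\|w\|\le CN+\epsilon e^{\xi D}\bigl(\|X\|+g\|z\|\bigr)\le CN+\epsilon e^{\xi D}(1+g)\|z\|. \tag{15}
$$

*Step 2: energy estimate.* We have $\dot X=H_1X+f$, where

$$
f=B_1w+(A_\sigma-A_1)X+(B_\sigma-B_1)u,\qquad |f|\le|B_1||w|+2\epsilon z. \tag{16}
$$

Let $V=X^TS_1X/|S_1|$, so that $V\le|X|^2$. By (8) and $2\xi\le\alpha$, almost everywhere

$$
\dot V\le-3\alpha|X|^2+2|X||f|\le-2\xi V-\alpha|X|^2+|f|^2/\alpha .
$$

Multiplying by $e^{2\xi t}$ and integrating over $[0,T]$ gives

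$$
e^{2\xi T}V(T)+\alpha\|X\|^2\le N^2+\|f\|^2/\alpha. \tag{17}
$$

*Step 3: absorption.* By (17), $\|X\|\le CN+\|f\|/\alpha$. Using $z\le(1+|K_1|)|X|+|w|$, then (16), and then (15), we obtain

$$
\begin{aligned}
\|z\|&\le CN+c\|f\|+\|w\|\\
&\le CN+2c\epsilon\|z\|+(1+c|B_1|)\|w\|\\
&\le CN+\frac{\epsilon e^{\xi D}}{\epsilon^\star}\|z\| .
\end{aligned}
$$

Since $\|z\|$ is finite and $\epsilon e^{\xi D}<\epsilon^\star$, it follows that $\|z\|\le CN$ for every $T$. Then (15) and (16) give $\|f\|\le CN$, and (17) gives $|X(T)|\le CNe^{-\xi T}$. Finally, taking $T=t+D$,

$$
\int_{t-D}^t|U(\theta)|^2d\theta=\int_t^{t+D}|u(s)|^2ds\le e^{-2\xi t}\|z\|^2\le CN^2e^{-2\xi t}.
$$

These two bounds are (11). ∎

### 3.4. Technical Differences with the Stability Strategy in [1]

In [1], the prediction error is bounded in terms of the state at the moment the prediction is made. This requires a formula for the exact predictor as ordered products of matrix exponentials, and an induction over the switchings to compare such products (Lemmas 1 and 5 there). Identity (14) replaces both, because it leaves the unknown trajectory under the integral. The trajectory never has to be computed, since Step 3 absorbs its norm.

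The signal $w$ is the analogue of the delayed backstepping variable of [1], but it is never used as a state coordinate. Hence no inverse transformation or norm equivalence is needed (Lemmas 3 and 4 there). Finally, (16) counts the differences among modes as part of the perturbation. This removes the multiple Lyapunov functionals and the counting of switchings (Lemma 6 there), and with them the dwell time condition.

### 3.5. Proof of Theorem 2

Lemma 1 does not depend on how $U$ is generated. Apply it with $(\bar A,\bar B,\bar K)=(A_j,B_j,K_j)$, whose mismatch is at most $\bar\epsilon$, and average over $j$. Under (7), for every $i$ and $t\ge D$, this gives

$$
|u(t)-K_iX(t)|\le\bar\epsilon|X(t)|+\bar\epsilon\int_0^D\frac1p\sum_{j=1}^p|K_je^{A_jr}|\,z(t-r)\,dr .
$$

Thus (15) holds with $\bar\epsilon,\bar g$. The bound in (16) holds with $\bar\epsilon$, and the rest of the proof is unchanged. ∎

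## 4. Comparison of Explicit Thresholds

### 4.1. Recovering the Parameter Range of [1]

Suppose that every $H_i$ is Hurwitz, and put

$$
q_i=\lambda_{\min}(Q_i),\qquad b_i=2|S_iB_i|^2/q_i,\qquad M=\max_i|K_i|.
$$

The proof of Lemma 6 in [1] certifies stability when its decay constant $\beta$ is positive and $\tau_d>\ln\mu/\beta$. We take $\beta>0$ as its smallness condition, since that is what the proof requires. (The closed form printed as (75) in [1] has $2e^DD(\nu_1+1)$ under a root where $\beta>0$ calls for $8e^D(D\nu_1+1)$.)

Directly from their definitions, the constants $\lambda=\lambda(\epsilon,0)$, $\nu=\nu_1$, $\mu$, and $\beta$ of [1] satisfy, for all $i,j$,

$$
\lambda\ge\epsilon e^{(|\bar A|+\epsilon)D}\max\{1+MD,\ \epsilon+M\},\qquad \nu\ge\max\{2,\ 4M^2D\}, \tag{18}
$$

$$
S_i\le\mu S_j,\qquad 0<b_i\le\mu b_j, \tag{19}
$$

$$
\beta\le1-2e^D\lambda^2D\nu,\qquad \beta|S_i|+b_i\gamma^2\le q_i/2,\qquad\text{where }\gamma=\lambda\sqrt{2e^D(1+D\nu)}. \tag{20}
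$$

Positivity of the $b_i$ is implicit in [1], as $\mu$ is otherwise undefined. The constant $\lambda$ vanishes only when $\epsilon=0$, a case covered by Section 3.

**Proposition 1.** *Let every $H_i$ be Hurwitz, let positive numbers $\lambda,\nu,\mu,\beta$ satisfy (18)–(20), and let $\tau_d>\ln\mu/\beta$. Then the closed loop (1), (6) satisfies (11) with $\xi=\frac12(\beta-\ln\mu/\tau_d)$, uniformly over admissible pairs whose switching times obey (2). The same holds for (1), (7), with $\bar\epsilon$ and $\max_j|A_j|$ in place of $\epsilon$ and $|\bar A|$.*

*Proof.* We repeat the three steps with a weight that drops at each switching, as is customary in dwell time analysis [15], [16]. Let $\ell(t)\le t/\tau_d$ count the switchings in $(0,t]$. Since $\mu\ge1$, the weight $\omega(t)=e^{\beta t}\mu^{-\ell(t)}$ satisfies $\omega(t)\ge e^{2\xi t}$. Redefine

$$
w=u-K_\sigma X,\qquad V=X^TS_\sigma X,\qquad \|y\|^2=\int_0^Tb_{\sigma(t)}\,\omega(t)|y(t)|^2dt .
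$$

By (19), $b_{\sigma(t)}\mu^{-\ell(t)}$ is nonincreasing. Step 1, with $i=\sigma(t)$ in Lemma 1, therefore gives

$$
\|w\|\le CN+\epsilon e^{\beta D/2}\bigl(\|X\|+g\|z\|\bigr).
$$

Between switchings, $\dot X=H_\sigma X+B_\sigma w$ and (20) give

$$
\dot V\le-\tfrac12q_\sigma|X|^2+b_\sigma|w|^2\le-\beta V+b_\sigma\bigl(|w|^2-\gamma^2|X|^2\bigr).
$$

By (19), $\omega V$ does not increase at a switching. Hence

$$
\omega(T)V(T)+\gamma^2\|X\|^2\le V(0)+\|w\|^2. \tag{21}
$$

In particular, $\|X\|\le CN+\|w\|/\gamma$. Together with $z\le(1+M)|X|+|w|$, this yields

$$
\|w\|\le CN+\kappa\|w\|,\qquad \kappa=\epsilon e^{\beta D/2}\left(\frac{1+g+gM}{\gamma}+g\right).
$$

It remains to check that $\kappa<1$. Since $g\le(M+\epsilon)De^{|\bar A|D}$, (18) gives $\epsilon(1+g)\le\lambda$ and $\epsilon g\le\lambda D$. Put $x=\sqrt{(1-\beta)D}$. By (18) and (20), $\lambda e^{D/2}D\le x/2$. Two applications of Cauchy–Schwarz now give

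$$
\begin{aligned}
\kappa&\le e^{-x^2/2}\left(\frac{1+MD}{\sqrt{2(1+4M^2D^2)}}+\frac x2\right)\le e^{-x^2/2}\left(\sqrt{\tfrac58}+\frac x2\right)\\
&\le\sqrt{\tfrac78\,(1+x^2)e^{-x^2}}\le\sqrt{\tfrac78}.
\end{aligned}
$$

Thus $\|w\|\le CN$, and so $\|z\|\le CN$. Estimate (11) follows from (21) and $\omega(t)\ge e^{2\xi t}$, as in Step 3. For law (7), use the averaged inequality of Section 3.5 and $\bar g\le MDe^{D\max_j|A_j|}$. ∎

Lemma 6 of [1] adds to this decay rate a term that reflects the use of dwell time information. That refinement is not part of the theorems of [1], and we do not reproduce it.

### 4.2. Dwell Times Shorter Than the Delay

The constants of [1] satisfy $\mu\ge e^D$ and $\beta\le1$, so its dwell time threshold $\ln\mu/\beta$ is at least $D$. Its explicit conditions therefore exclude the case $\tau_d<D$, which motivates the two designs. Theorems 1 and 2 include this case.

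### 4.3. Numerical Example

The three-mode example of [1] has $D=1$, $Q_1=I$, and $|B_1|=1$. Its matrices satisfy

$$
|S_1|<3.14,\qquad |K_1|<15.3,\qquad |\bar K|<14.1,\qquad |\bar A|<2.78 .
$$

Hence $c<154$ and $g\le14.1\,(e^{2.78}-1)/2.78<77$. Formula (10) gives $\epsilon^\star>8\times10^{-5}$, with no dwell time condition. The values reported in [1] are $\epsilon^\star\approx2\times10^{-11}$ and $\tau_d^\star\approx21$. The system simulated there has $\epsilon\approx1.25$, so neither threshold certifies it.

## 5. Conclusions and Future Work

Both stability theorems of [1] follow from one variation-of-constants identity and one weighted energy estimate. If one mode is stabilized by its gain and the mismatch is below the explicit threshold (10), exponential stability is uniform over all admissible switching signals, whatever their dwell time.

The threshold bounds each matrix by its norm and is likely to be conservative. Keeping the structure of the mismatch in (14), along with the actual length $D-\tau$ of the integration interval, may give sharper conditions and quantify the benefit of dwell time information.
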